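\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{The Polynomial-Time Limit of Contamination Estimation for Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malloy, Alfeld and Barford measure the contamination of $p$ samples over $n$ categories by the fewest deletions after which the data pass the exact multinomial test. We determine how well this number can be approximated in polynomial time when the model is a mixture of arbitrarily many given distributions, assuming $\mathrm{P}\neq\mathrm{NP}$. Accuracy is judged at a relaxed significance level $e^{-\gamma n}$. For large $n$ and $p/n$, the best worst-case error in the contaminated fraction tends to $1-\beta^*$ as $\gamma\to0$. The constant is defined through the entropy of the Poisson distribution, and $0.276\le 1-\beta^*\le 1/3$. A linear program attains this error. When $n$ is proportional to $p$, it is NP-hard even to tell nearly clean data from nearly entirely contaminated data. The exponential relaxation in these lower bounds has the optimal order: for a large constant $\gamma$, convex programming achieves zero error.
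\end{abstract}

\section{Introduction}

When a dataset fails a goodness-of-fit test, one would like to know how much of it is at fault. Malloy, Alfeld and Barford \cite{MAB} proposed to report $c^*$, the least number of samples whose removal lets the remainder pass the exact multinomial test. They asked when $c^*$ can be computed efficiently, and bounded it from below by convex programs that minimize Kullback-Leibler (KL) divergence. Their method covers any convex model, and a principal example is a mixture of known components in unknown proportions.

Their accuracy guarantee is narrower. It gives the rate $O(\sqrt{\log(p)/p})$ for a single model distribution and a fixed empirical distribution, as the sample size $p$ grows. Their relaxation also gives away a factor $(p+1)^{2n}$ in the significance level, where $n$ is the number of categories. It is natural to hope that a tighter relaxation would be accurate for all mixture models once $p$ is much larger than $n$.

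In this paper we show that no such polynomial-time relaxation exists unless $\mathrm{P}=\mathrm{NP}$. Every valid polynomial-time lower bound on $c^*$ falls short by more than $0.27p$ on some mixture models, even when $p\ge n^{100}$. This remains so if the bound is only compared with the contamination at the far more lenient level $e^{-\gamma n}$, for a small constant $\gamma$. Under that comparison we find the exact limit as $\gamma\to0$, for large $n$ and $p/n$, and we give a linear program that reaches it. When $n$ is proportional to $p$, no polynomial-time method improves on reporting zero by a constant fraction of $p$ in the worst case.

The obstruction comes from the interaction between discarding samples and the exact test. In each category it is best to keep the most likely of the available counts. The log-probability of that count has a convex kink wherever the mode changes, and choosing mixture weights that avoid the kinks is a hard combinatorial problem. Replacing the kinks by concave envelopes gives a convex relaxation. We prove that the worst-case loss of this relaxation is shared by every efficient algorithm.

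\section{Limits of Contamination Estimation}

\subsection{Notation}

A dataset is described by its count vector $x\in\mathbb{N}^n$, with $|x|:=\sum_i x_i=p$. A \emph{subsample} is a vector $y\in\mathbb{N}^n$ with $y\le x$. The model $\mathcal{Q}$ is the convex hull of rational distributions $Q^1,\dots,Q^k$ on the $n$ categories. The input lists the $p$ samples and the components, and $k$ is not fixed.

We write $\PP_Q(y)$ for the probability that $|y|$ independent draws from $Q$ have counts $y$, and $D(\cdot\|\cdot)$ for KL divergence. Logarithms are natural, $u_+=\max(u,0)$, and $\avg$ denotes a uniform average. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Approximating Contamination}

The exact $p$-value of $y$ under $Q$ is
\[
\rho_Q(y)=\sum_{z:\ |z|=|y|,\ \PP_Q(z)\le \PP_Q(y)}\PP_Q(z).
\]
Our proofs are unaffected if any of the outcomes $z\ne y$ tied with $y$ are left out of the sum, so the tie-breaking convention does not matter.

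\begin{definition}[Contamination \cite{MAB}]
A subsample $y$ is \emph{typical} at level $\epsilon$ if $\sup_{Q\in\mathcal{Q}}\rho_Q(y)\ge\epsilon$. The empty subsample is typical. Let
\[
c^*(\epsilon)=p-\max\{|y|: y\le x \text{ is typical at level }\epsilon\}.
\]
\end{definition}

Note that $c^*(\epsilon)$ is nondecreasing in $\epsilon$. Hardness that depended on the exact value of $\epsilon$ would say little, since that value is a convention. We therefore let an algorithm be judged at a much lower level.

\begin{definition}[Error and slack]
Fix $\epsilon\in(0,1)$. An algorithm has \emph{error $\tau$ at slack $\gamma$} on a class of inputs if, whenever $n$ is sufficiently large, its output $\hat c$ satisfies
\begin{equation}\label{eq:goal}
c^*(e^{-\gamma n})-\tau p\ \le\ \hat c\ \le\ c^*(\epsilon).
\end{equation}
\end{definition}

The right inequality says that $\hat c$ is a valid lower bound. A lower bound that is within $\tau p$ of $c^*(\epsilon)$ has error $\tau$ at every slack, so our hardness results apply to it as well.

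\subsection{The Threshold}

Let $f_\lambda(j)=e^{-\lambda}\lambda^j/j!$ be the Poisson distribution and $H(\lambda)$ its entropy. For integers $j,m\ge0$, put
\[
W(j,\lambda)=H(\lambda)+\log f_\lambda(j),\quad g_m(\lambda)=\max_{j\le m}W(j,\lambda).
\]
Thus $W$ compares the log-probability of the count $j$ with that of a random count. The function $g_m$ is the best score of a category that holds $m$ samples, any of which may be discarded. Its concave envelope is
\[
\bar g_m(\mu)=\sup \E\, g_m(\xi),
\]
where $\xi\ge0$ ranges over finitely supported random variables with mean $\mu$.

\begin{definition}[Threshold]
A \emph{profile} is a finite list of pairs $(m_j,\mu_j)\in\mathbb{N}\times[0,\infty)$ with $\sum_j\bar g_{m_j}(\mu_j)>0$. Let
\[
\beta^*=\inf_{\text{profiles}}\ \max\Big\{t\ge0:\ \sum_j g_{m_j}(t\mu_j)\ge0\Big\}.
\]
\end{definition}

The maximum exists because the sum is continuous in $t$, vanishes at $t=0$, and tends to $-\infty$. In words, $\beta^*$ is the worst factor by which expected counts must shrink before the true scores accept what the envelopes accepted.

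\begin{proposition}\label{prop:beta}
$2/3\le\beta^*\le0.724$.
\end{proposition}
\begin{proof}See Appendix B.\end{proof}

\subsection{Lower Bounds}

Our main result holds with any polynomial number of samples per category.

\begin{thm}[Large samples]\label{thm:dense}
For every $\delta>0$ there is $\gamma>0$ with the following property. For every fixed integer $A\ge1$, it is NP-hard to distinguish, among mixture inputs with $p\ge n^A$, between
\[
c^*(1-e^{-\gamma n})\le\delta p\quad\text{and}\quad c^*(e^{-\gamma n})\ge(1-\beta^*-\delta)p .
\]
\end{thm}
\begin{proof}See Appendix C.\end{proof}

An algorithm satisfying (\ref{eq:goal}) with $\tau<1-\beta^*-2\delta$ would separate the two cases. On large alphabets the gap becomes as wide as possible.

\begin{thm}[Large alphabets]\label{thm:sparse}
For every $\delta>0$ there are $\gamma,K>0$ such that it is NP-hard to distinguish, among mixture inputs with $p\le n\le Kp$, between
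\[
c^*(1-e^{-\gamma n})\le\delta p\quad\text{and}\quad c^*(e^{-\gamma n})\ge(1-\delta)p .
\]
\end{thm}
\begin{proof}See Appendix C.\end{proof}

\subsection{Matching Relaxations}

Theorem \ref{thm:dense} is matched by a discretized envelope relaxation. Fix a small rational $\eta>0$. Let $\Gamma=\{0,\Delta,2\Delta,\dots,p\}$, where $1/\Delta$ is the least integer with $2\sqrt\Delta+\Delta\le\eta$. For $z\in\Gamma$, compute a rational $\tilde g_i(z)\in[g_{x_i}(z)-\eta,\,g_{x_i}(z)]$. The variables are weights $w_1,\dots,w_k\ge0$ and probability vectors $\nu_1,\dots,\nu_n$ on $\Gamma$:
\begin{equation}\label{eq:lp}
\begin{aligned}
&\text{maximize}&& \textstyle\sum_j w_j\\
&\text{subject to}&& \textstyle\sum_j w_j\le p,\\
&&& \textstyle\sum_{z}\nu_i(z)\,z=\sum_j w_jQ^j_i\quad (i=1,\dots,n),\\
&&& \textstyle\sum_i\sum_z\nu_i(z)\,\tilde g_i(z)\ge-3\eta n .
\end{aligned}
\end{equation}
This is a feasible linear program of polynomial size. Let $\hat T$ be its value.

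\begin{thm}\label{thm:lp}
Fix $\epsilon,\delta,\gamma\in(0,1)$. There are constants $\eta,K>0$ such that, on every mixture input with $n\ge K$ and $p\ge Kn$,
\[
p-c^*(\epsilon)\le \hat T\quad\text{and}\quad p-c^*(e^{-\gamma n})\ge\beta^*\hat T-\delta p .
\]
Hence $\hat c=p-\hat T$ has error $1-\beta^*+\delta$ at slack $\gamma$ on these inputs.
\end{thm}
\begin{proof}See Appendix D.\end{proof}

For large $n$ and $p/n$, every error above $1-\beta^*$ is therefore achievable at every slack. Unless $\mathrm{P}=\mathrm{NP}$, every error below $1-\beta^*$ is unachievable at all sufficiently small slacks.

The lower bounds cannot be extended to large slacks. There the KL programs of \cite{MAB} suffice, once their threshold is lowered.

\begin{proposition}\label{prop:kl}
There are an absolute constant $C$ and a polynomial-time algorithm that, for every mixture input and rational $\epsilon\in(0,1)$, returns $\hat c$ with
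\[
c^*(\epsilon^Ce^{-Cn})\le\hat c\le c^*(\epsilon).
\]
\end{proposition}
\begin{proof}See Appendix D.\end{proof}

\subsection{Discussion}

The relaxation of \cite{MAB} has worst-case error tending to $1$ in the regime of Theorem \ref{thm:lp}. It rejects a subsample of size $N$ only if $N$ times its KL divergence is at least $\log(1/\epsilon)+2n\log(N+1)$. Take $p=n^2$ with all samples in category $1$, and a single model distribution with $Q_1=1-\theta$, where $\theta=n\log(p)/p$. For large $n$ and $N\le p$,
\[
N\theta\le N\log\tfrac1{1-\theta}\le2N\theta\le2n\log(N+1),
\]
so nothing is rejected. However, (\ref{eq:point}) and Lemma \ref{lem:test}(a) below give $c^*(e^{-\gamma n})\ge p-O(p/\log p)$ for each fixed $\gamma$.

Theorem \ref{thm:dense} rules out any polynomial-time error bound of the form $n^{O(1)}p^{-\Omega(1)}$ that is uniform over mixture models, unless $\mathrm{P}=\mathrm{NP}$. This is consistent with the rate in \cite{MAB}, whose constant depends on the model. Our hard models have $\Theta(n)$ components, and many of their categories have bounded expected counts although $p$ is large.

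Two questions remain. We do not know a closed form for $\beta^*$. Also, Theorem \ref{thm:lp} uses a positive slack, so with no slack the best error could exceed $1-\beta^*$.

\section{Related Work}

The problem and its KL relaxation are due to \cite{MAB}. The same exact $p$-value defines the minimum volume confidence sets of Malloy, Tripathy and Nowak \cite{MTN}. Lin et al.\ show that these sets can be disconnected and give procedures for intersecting them \cite{Lin22,Lin26}. Resin \cite{Resin} and Abraham \cite{Abraham} speed up exact computation of one $p$-value. Abraham also proves a conditional lower bound for general separable statistics, under the $k$-SUM hypothesis. These works do not involve discarding samples, and we know of no earlier inapproximability result for $c^*$.

Tail bounds for the empirical KL divergence that avoid the factor $\log p$ are known \cite{Agrawal,GR}, and Proposition \ref{prop:kl} is in their spirit. Lemma \ref{lem:test}(a) is a multinomial analogue of the concentration of information \cite{BM}, proved by standard Poissonization. Relaxing a separable objective by its envelopes is classical \cite{FS}.

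Outlier removal is known to be hard for linear systems and geometric fitting \cite{AK,GuR,TAC}. In those problems each observation is a separate constraint. Here the KL version of outlier removal is convex, and hardness must come from the bounded term per category that separates it from the exact test.

Our reductions follow Feige's method of attaching a constant-size gadget to label cover \cite{Feige}. Barman, Fawzi and Ferm\'e \cite{BFF} used it to show that a variational ratio is the exact threshold for concave coverage, which is the closest precedent for the form of our result. Composing label cover with an expander is the construction behind Moshkovitz's fortification \cite{Mosh}.

\begin{thebibliography}{99}
\bibitem{MAB} M. L. Malloy, S. Alfeld, and P. Barford, ``Contamination estimation via convex relaxations,'' arXiv:1506.04257, 2015.
\bibitem{MTN} M. L. Malloy, A. Tripathy, and R. D. Nowak, ``Optimal confidence regions for the multinomial parameter,'' arXiv:2002.01044, 2020.
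\bibitem{Lin22} H. Lin, M. Li, D. Pimentel-Alarc\'on, and M. L. Malloy, ``Geometry of the minimum volume confidence sets,'' arXiv:2202.08180, 2022.
\bibitem{Lin26} H. Lin, B. Chen, M. Li, D. Pimentel-Alarc\'on, and M. L. Malloy, ``Exact minimum-volume confidence set intersection for multinomial outcomes,'' arXiv:2601.18145, 2026.
\bibitem{Resin} J. Resin, ``A simple algorithm for exact multinomial tests,'' arXiv:2008.12682, 2020.
\bibitem{Abraham} L. Abraham, ``Fast exact p-values for tests on counts,'' arXiv:2612.32871, 2026.
\bibitem{Agrawal} R. Agrawal, ``Finite-sample concentration of the multinomial in relative entropy,'' arXiv:1904.02291, 2019.
\bibitem{GR} F. R. Guo and T. S. Richardson, ``Chernoff-type concentration of empirical probabilities in relative entropy,'' arXiv:2003.08614, 2020.
\bibitem{BM} S. Bobkov and M. Madiman, ``Concentration of the information in data with log-concave distributions,'' \emph{Ann. Probab.}, vol. 39, 2011.
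\bibitem{FS} J. E. Falk and R. M. Soland, ``An algorithm for separable nonconvex programming problems,'' \emph{Management Sci.}, vol. 15, 1969.
\bibitem{AK} E. Amaldi and V. Kann, ``The complexity and approximability of finding maximum feasible subsystems of linear relations,'' \emph{Theoret. Comput. Sci.}, vol. 147, 1995.
\bibitem{GuR} V. Guruswami and P. Raghavendra, ``Hardness of learning halfspaces with noise,'' \emph{SIAM J. Comput.}, vol. 39, 2009.
\bibitem{TAC} V. Tzoumas, P. Antonante, and L. Carlone, ``Outlier-robust spatial perception: Hardness, general-purpose algorithms, and guarantees,'' arXiv:1903.11683, 2019.
\bibitem{Feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{BFF} S. Barman, O. Fawzi, and P. Ferm\'e, ``Tight approximation guarantees for concave coverage problems,'' arXiv:2010.00970, 2020.
\bibitem{Mosh} D. Moshkovitz, ``Parallel repetition from fortification,'' in \emph{Proc. FOCS}, 2014.
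\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}. Wiley, 1991.
\bibitem{Raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol. 27, 1998.
\bibitem{Dinur} I. Dinur, ``The PCP theorem by gap amplification,'' \emph{J. ACM}, vol. 54, 2007.
\end{thebibliography}

\onecolumn

\section*{Appendix A}

All of our proofs rest on two ingredients. The first relates the exact $p$-value to an additive score. The second turns a vector of expected counts into a subsample. We begin with elementary facts about the Poisson distribution.

Let $Y\sim f_\lambda$ and $\ell(\lambda)=\E\log Y!$. Then $\ell'(\lambda)=\E\log(Y+1)\le\log(1+\lambda)$, and
\begin{equation}\label{eq:W}
W(j,\lambda)=\ell(\lambda)-(\lambda-j)\log\lambda-\log j!,\qquad 0\le\ell(\lambda)\le\lambda\log(1+\lambda).
\end{equation}
Also $H'(\lambda)=\E\log\frac{Y+1}\lambda$ and $H''(\lambda)=\E\log(1+\frac1{Y+1})-\frac1\lambda$. Jensen's inequality and $\E\frac1{Y+1}\le\frac1\lambda$ give
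\begin{equation}\label{eq:H}
H''\le0,\qquad 0\le H'(\lambda)\le\log(1+1/\lambda)\le\min(\lambda^{-1},\lambda^{-1/2}),\qquad H(\lambda)\le2\sqrt\lambda .
\end{equation}
In particular, each $W(j,\cdot)$ is concave. Since $f_\lambda$ is unimodal with mode $\lfloor\lambda\rfloor$, we have $g_m(\lambda)=W(\min(m,\lfloor\lambda\rfloor),\lambda)$. The function $g_m-H$ is continuous with slope in $[-1,0]$, so
\begin{equation}\label{eq:mod}
|g_m(\lambda)-g_m(\lambda')|\le2\sqrt{|\lambda-\lambda'|}+|\lambda-\lambda'| .
\end{equation}

Let $d(j,\lambda)=j\log(j/\lambda)-j+\lambda$, which satisfies $(\sqrt j-\sqrt\lambda)^2\le d(j,\lambda)\le(j-\lambda)^2/\lambda$. Stirling's formula gives $\log f_\lambda(j)=-d(j,\lambda)-\frac12\log(1+j)+O(1)$. Because $u\mapsto\log(1+u^2)$ is $1$-Lipschitz,
\[
\big|\log f_\lambda(j)+\tfrac12\log(1+\lambda)+d(j,\lambda)\big|\le C+\tfrac12\sqrt{d(j,\lambda)} .
\]
For a Poisson or binomial variable $Y$ with mean $\lambda$, the Chernoff bound gives $\PP(d(Y,\lambda)\ge u)\le2e^{-u}$. Taking expectations in the last display shows that $H(\lambda)=\frac12\log(1+\lambda)+O(1)$. Hence there is an absolute constant $C_0$ with
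\begin{equation}\label{eq:point}
-C_0-2d(j,\lambda)\le W(j,\lambda)\le C_0-\tfrac12d(j,\lambda).
\end{equation}
The same estimates give $f_\lambda(j)\le C/\sqrt{1+\lambda}$ and $f_N(N)\ge c/\sqrt{1+N}$.

For $|y|=N$, define the \emph{score} $S_Q(y)=\sum_iW(y_i,NQ_i)$. Since $\PP_Q(y)=\prod_if_{NQ_i}(y_i)/f_N(N)$,
\begin{equation}\label{eq:score}
\log\PP_Q(y)=S_Q(y)-\sum_iH(NQ_i)-\log f_N(N).
\end{equation}
So the score orders the outcomes of size $N$ exactly as $\PP_Q$ does. Note also that $\sum_id(y_i,NQ_i)=ND(y/N\|Q)$.

\begin{lem}\label{lem:test}
Let $|y|=N\ge1$, $S=S_Q(y)$, and $\varphi(u)=C\exp(-c\min(u,u^2/n))$.
\begin{enumerate}
\item[(a)] If $S\le0$ then $\rho_Q(y)\le\varphi(-S)$. If $S\ge0$ then $\rho_Q(y)\ge1-\varphi(S)$.
\item[(b)] With $B=(-S)_++\sqrt n+n^2/(n+N)$, we have $\log(1/\rho_Q(y))\le C(B+\sqrt{nB})$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\lambda=NQ$, and let $Z$ be the count vector of $N$ random draws. Let $i_0$ be the first index with $Q_1+\dots+Q_{i_0}\ge1/2$. Each of the sets $\{i<i_0\}$ and $\{i>i_0\}$ has $Q$-mass at most $1/2$.

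(a) If $I$ is either of these sets, then
\[
\PP_Q(Z_I=z)=\frac{f_{N(1-Q(I))}(N-|z|)}{f_N(N)}\prod_{i\in I}f_{\lambda_i}(z_i)\le C\prod_{i\in I}f_{\lambda_i}(z_i).
\]
Under the product measure on the right, the variables $W(z_i,\lambda_i)$ are independent with mean zero. By (\ref{eq:point}) and the Chernoff bound they have uniformly exponential tails, so Bernstein's inequality applies to their sum. The remaining term $W(Z_{i_0},\lambda_{i_0})$ has an exponential tail for the same reason. A union bound over the three parts gives
\begin{equation}\label{eq:conc}
\PP_Q(|S_Q(Z)|\ge u)\le\varphi(u).
\end{equation}
Part (a) follows because $\PP_Q(S_Q(Z)<S)\le\rho_Q(y)\le\PP_Q(S_Q(Z)\le S)$.

(b) Let $B'=C_1B$, where $C_1\ge1$ is an absolute constant chosen below. Let $I$ be the heavier of the two sets, and put $a=Q(I)\le1/2$.

Suppose first that $Na\le B'$. Then $\sum_{i\ne i_0}\lambda_i\le2B'$, so $\sum_{i\ne i_0}H(\lambda_i)\le2\sqrt{2nB'}$ by (\ref{eq:H}) and Cauchy--Schwarz. Also $H(\lambda_{i_0})+\log f_N(N)\le W(N,N)\le C_0$. The claim follows from (\ref{eq:score}) and $\rho_Q(y)\ge\PP_Q(y)$.

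Now suppose that $Na>B'$. Put $\theta=\frac12\sqrt{B'/(Na)}\le\frac12$ and $\theta'=\theta a/(1-a)\le\min(\frac12,\sqrt{B'/N})$. Define a distribution $R$ by $R_i=(1+\theta)Q_i$ on $I$ and $R_i=(1-\theta')Q_i$ elsewhere. Then $N\chi^2(R\|Q)=N\theta^2a/(1-a)$ lies in $[B'/4,B'/2]$, and all likelihood ratios lie in $[1/2,3/2]$. Consequently, under $R$, the variable $\Lambda=\log(\PP_R(Z)/\PP_Q(Z))$ has mean $ND(R\|Q)\in[B'/12,B'/2]$ and variance at most $3B'$. By (\ref{eq:score}),
\[
S_Q(Z)=S_R(Z)-\Lambda+\sum_i\big(H(NQ_i)-H(NR_i)\big).
\]
By (\ref{eq:H}), the last sum is at most $n\log\frac1{1-\theta'}\le\min(n,2n\sqrt{B'/N})\le3\sqrt{BB'}$. The final inequality uses $n\le2B$ if $N\le n$, and $n^2/N\le2B$ otherwise. Apply (\ref{eq:conc}) to $R$, and Chebyshev's inequality to $\Lambda$. With $R$-probability at least $1/2$,
\[
S_Q(Z)\le C\sqrt n-B'/12+C\sqrt{B'}+3\sqrt{BB'}\le\big(C\sqrt{C_1}-C_1/12\big)B .
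\]
For large $C_1$ this is less than $-B\le S$. So the event $\mathcal{E}=\{S_Q(Z)<S\}$ has $\PP_R(\mathcal{E})\ge1/2$. The data processing inequality gives $\PP_R(\mathcal{E})\log(1/\PP_Q(\mathcal{E}))\le ND(R\|Q)+\log2$. Therefore $\log(1/\rho_Q(y))\le B'+2\log2$.
\end{proof}

For $\lambda\in[0,\infty)^n$, let $G(\lambda)=\sum_ig_{x_i}(\lambda_i)$. By the definition of $g_m$, every subsample $y$ of size $N$ satisfies
\begin{equation}\label{eq:SG}
S_Q(y)\le G(NQ).
\end{equation}
The second ingredient is an approximate converse.

\begin{lem}\label{lem:round}
Let $\lambda=TQ$ with $T>0$, let $y_i=\min(x_i,\lfloor\lambda_i\rfloor)$, and let $N=|y|\le T$. Then $(\sqrt T-\sqrt N)^2\le2C_0n-2G(\lambda)$. If $N\ge1$, then $S_Q(y)\ge G(\lambda)-n\log(T/N)$.
\end{lem}

\begin{proof}
We have $G(\lambda)=\sum_iW(y_i,\lambda_i)$. The log-sum inequality and (\ref{eq:point}) give $d(N,T)\le\sum_id(y_i,\lambda_i)\le2C_0n-2G(\lambda)$, which proves the first claim. Next, $\sum_i\log f_{uQ_i}(y_i)$ equals $N\log u-u$ plus a term independent of $u$, so it is largest at $u=N$. Finally, $H(NQ_i)\ge H(TQ_i)-\log(T/N)$ by (\ref{eq:H}).
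\end{proof}

\section*{Appendix B}

Proof of Proposition \ref{prop:beta}. We use the values below. They come from (\ref{eq:W}) and the Poisson series for $\ell$ and $\ell'$, and each is accurate to within $10^{-4}$. By concavity, each column gives a tangent line that lies above $W(j,\cdot)$.
\[
\begin{array}{c|ccccccc}
j&0&0&1&1&2&3&4\\
\lambda&0.5&1&1.2&1.55&2.5&3.5&4.5\\\hline
W(j,\lambda)&0.4276&0.3048&0.3923&0.4466&0.4702&0.4817&0.4873\\
\partial_\lambda W(j,\lambda)&0.0070&-0.4266&0.3161&0.0185&0.0231&0.0111&0.0060
\end{array}
\]

{\bf Step 1:} The upper bound. Take $\xi=0.5$ with probability $0.2$ and $\xi=1.55$ otherwise. This shows $\bar g_1(1.34)\ge0.4427$. The tangents at $1$ and $1.2$ show that $g_1(\lambda)\le0.3295\lambda$ for all $\lambda\ge0.97$.

Consider $r$ copies of the pair $(1,1.34)$, together with the single pair $(0,0.4422r)$. Since $g_0(\lambda)=H(\lambda)-\lambda\ge-\lambda$, this list is a profile. For $r$ large and every $t\ge0.724$,
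\[
r\,g_1(1.34t)+g_0(0.4422rt)\le-0.0006\,rt+2\sqrt{rt}<0 .
\]
Hence $\beta^*\le0.724$.

{\bf Step 2:} Bounds on $g=\max_{j}W(j,\cdot)$. This function equals the concave function $W(j,\cdot)$ on $[j,j+1]$. Let $\Psi(\lambda)=\min(0.425+0.021\lambda,\ 0.53)$. We claim that
\begin{equation}\label{eq:psi}
g(\lambda)\le\Psi(\lambda)\quad(\lambda\ge0),\qquad g(\mu)\ge\tfrac23\Psi(\tfrac32\mu)\quad(\mu\ge1/5).
\end{equation}

On $[0,5]$, the first inequality follows by evaluating the tangents at $0.5$, $1.55$, $2.5$, $3.5$ and $4.5$ at the ends of their unit intervals. For $\lambda\ge5$, we use the bound $H(\lambda)\le\frac12\log(2\pi e(\lambda+\frac1{12}))$, valid for any integer variable of variance $\lambda$ \cite{CT}. Maximizing over $\lambda$ gives $\sqrt\lambda f_\lambda(j)\le b_j:=((j+\frac12)/e)^{j+1/2}/j!$. The sequence $b_j$ decreases, because $\log(b_{j+1}/b_j)=\int_{j+1/2}^{j+3/2}\log u\,du-\log(j+1)<0$. Since $b_3<0.404$, we obtain $g(\lambda)\le\log(0.404\sqrt{2\pi e\cdot61/60})<0.53$.

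For the second inequality, let $j\ge1$ and $Y\sim f_j$, so that $g(j)=\E\log Y!-\log j!$. The log-gamma function has a positive fourth derivative, and the second and third central moments of $Y$ both equal $j$. A third-order Taylor expansion at $j$ gives
\[
g(j)\ge j\sum_{i>j}\Big(\frac1{2i^2}-\frac1{3i^3}\Big)\ge j\sum_{i>j}\frac1{2i(i+1)}=\frac j{2(j+1)} .
\]
Also $g(1/5)\ge\frac15\log5>0.32$ and $g(1)\ge0.3047$. Thus $g(\mu)\ge0.2834+0.021\mu$ at $\mu=1/5,1,2,3$, and by piecewise concavity on all of $[1/5,3]$. Likewise $g\ge3/8$ on $[3,\infty)$. This proves (\ref{eq:psi}).

{\bf Step 3:} The lower bound. It suffices to show that $g_m(\mu)\ge\frac23\bar g_m(\frac32\mu)$ for all $m$ and $\mu$, since $t=2/3$ is then admissible for every profile. Both sides vanish at $\mu=0$. If $1/5\le\mu\le m+1$, then $g_m(\mu)=g(\mu)$, and the claim follows from (\ref{eq:psi}) because $\bar g_m\le\Psi$.

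In the remaining cases, let $b+\sigma\lambda$ be the tangent to $g_m$ at $\mu$. It is enough to show that $g_m(\lambda)\le\frac32b+\sigma\lambda$ for all $\lambda\ge0$, since then $\frac23\bar g_m(\frac32\mu)\le b+\sigma\mu=g_m(\mu)$.

If $0<\mu<1/5$, the tangent lies above $g_m$ on $[0,1]$, so $b\ge0$. Its slope is at least $\log5-1>0.6$ by (\ref{eq:W}), so it exceeds $0.53$ on $[1,\infty)$.

If $\mu>m+1$, the tangent lies above $g_m$ on $[m,\infty)$. Its slope $H'(\mu)-1+m/\mu$ is negative by (\ref{eq:H}). On $[0,m+1]$ it is therefore at least $g(m+1)$, and in particular $b\ge g(m+1)>0$. On that interval, $\frac32b+\sigma\lambda\ge\frac32g(m+1)\ge\Psi(\lambda)\ge g_m(\lambda)$ by (\ref{eq:psi}). \qed

\section*{Appendix C}

The proofs of Theorems \ref{thm:dense} and \ref{thm:sparse} take four steps. The first two build linear forms that can follow a prescribed distribution in the YES case and must be nearly constant in the NO case. The last two turn these forms into mixture models.

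{\bf Step 1:} Label cover with expansion. An instance of label cover is a biregular bipartite multigraph on $U\cup V$, with label sets $\Sigma$ and $[L]$ and a map $\phi_e:\Sigma\to[L]$ for each edge. A labeling satisfies the edge $e=(u,v)$ if $\phi_e$ sends the label of $u$ to the label of $v$.

We use the following consequence of the PCP theorem and parallel repetition \cite{Raz,Feige}. For every $s>0$, on instances whose degrees and label sets are bounded in terms of $s$, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item YES: some labeling satisfies all edges.
\item NO: every labeling satisfies at most a fraction $s$ of the edges.
\end{itemize}
We may also assume that every $F:U\to\mathbb{R}$ satisfies
\begin{equation}\label{eq:exp}
\avg_v\Big(\avg_{e=(u,v)}F(u)-\avg_uF(u)\Big)^2\le s\,\avg_uF(u)^2 ,
\end{equation}
where the inner average over $e$ runs over the edges at $v$.

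To arrange this, take a $d$-regular multigraph on $U$ whose nontrivial normalized eigenvalues have modulus at most $\sqrt s$, with $d$ depending only on $s$. Constant-degree expanders on any number of vertices can be built in polynomial time (see \cite{Dinur}), and adding loops and taking a power gives such a graph. Let the new label of $u'\in U$ be a tuple of $d$ old labels, one for each expander edge $u'\to u$. For each such edge and each old edge $e=(u,v)$, create an edge $(u',v)$ whose map applies $\phi_e$ to the corresponding entry.

The new instance is biregular, and the YES case is preserved. Given a new labeling, label each $u$ from a random incoming expander edge. This satisfies the same fraction of edges in expectation, so the NO case is preserved. The new averaging operator is that of the expander followed by an $L^2$ contraction, which gives (\ref{eq:exp}).

The degrees are bounded, so $|U|=\Theta(|V|)$. Instances of bounded size can be solved directly, so we assume that $|U|$ is large.

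{\bf Step 2:} The linear forms. For $w\in[0,\infty)^{U\times\Sigma}$ and $J>0$, put
\[
t_u=\sum_aw_{u,a},\qquad t=\avg_ut_u,\qquad E_J=\avg_u(t_u-J)_+,\qquad \bar w_v(b)=\avg_{e=(u,v)}\ \sum_{a:\phi_e(a)=b}w_{u,a}.
\]
Let $\xi:[h]\to[0,R]$ be a function with average $\mu$. For $v\in V$ and $\omega\in[h]^L$, define
\[
z^\xi_{v,\omega}=\sum_{b=1}^L\bar w_v(b)\,\xi(\omega_b).
\]
This is a linear form in $w$ with nonnegative coefficients. By biregularity, $\avg_{v,\omega}z^\xi_{v,\omega}=\mu t$.

\begin{lem}\label{lem:flat}
In the YES case there are $w$ and labels $b(v)$ such that all $t_u=1$ and $z^\xi_{v,\omega}=\xi(\omega_{b(v)})$ for all $\xi,v,\omega$. In the NO case, all $w\ge0$ and $J>0$ satisfy
\[
\avg_{v,\omega}\big|z^\xi_{v,\omega}-\mu t\big|\le2R\,(J\sqrt s+E_J).
\]
\end{lem}

\begin{proof}
In the YES case, let $w$ be the indicator vector of a satisfying labeling of $U$, and let $b(v)$ be the label of $v$.

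In the NO case, first scale down each row $w_{u,\cdot}$ with $t_u>J$ so that it sums to $J$. This decreases $\mu t$ by at most $RE_J$. It also decreases every $z^\xi_{v,\omega}$, by at most $RE_J$ on average. So it suffices to prove the bound $2RJ\sqrt s$ when all $t_u\le J$.

Label each $v$ by a maximizer of $\bar w_v$. Label each $u$ at random, choosing $a$ with probability at least $w_{u,a}/J$. The expected fraction of satisfied edges is at least $\avg_v\|\bar w_v\|_\infty/J$. Hence $\avg_v\|\bar w_v\|_\infty\le Js$. Since $\|\bar w_v\|_1\le J$, it follows that $\avg_v\|\bar w_v\|_2^2\le J^2s$.

For fixed $v$ and uniform $\omega$, the variable $z^\xi_{v,\omega}$ has variance at most $R^2\|\bar w_v\|_2^2$ and mean $\mu\avg_{e=(u,v)}t_u$. Applying (\ref{eq:exp}) to $F(u)=t_u$, we get $\avg_{v,\omega}(z^\xi_{v,\omega}-\mu t)^2\le2R^2J^2s$. Cauchy--Schwarz completes the proof.
\end{proof}

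{\bf Step 3:} Proof of Theorem \ref{thm:dense}. We may assume that $\delta<1/4$. Put $\beta=\beta^*+\delta/2$.

\emph{Constants.} Choose a profile $(m_j,\mu_j)_{j\le r}$ with $\sum_jg_{m_j}(t\mu_j)<0$ for all $t\ge\beta$. Choose finitely supported variables $\xi_j\ge0$ with means $\mu_j$ and $\sum_j\E g_{m_j}(\xi_j)>0$. Perturb their values and probabilities to be rational, and let $\mu_j$ now denote the new means. If the perturbation is small, continuity gives $\zeta>0$ with
\begin{equation}\label{eq:gap}
\avg_j\E g_{m_j}(\xi_j)\ge\zeta,\qquad \avg_jg_{m_j}(t\mu_j)\le-\zeta\quad(\beta\le t\le2).
\end{equation}
Let $R$ bound all the $\xi_j$. By (\ref{eq:mod}) there is $C_\zeta$ such that $g_m(\lambda)\le g_m(\lambda')+\zeta/4+C_\zeta|\lambda-\lambda'|$ for all $m,\lambda,\lambda'$. Choose $s$ with $4RC_\zeta\sqrt s\le\zeta/4$, and take an instance from Step 1.

Represent each $\xi_j$ as a function of a uniform element of $[h]$. Any large common denominator can serve as $h$. We may therefore choose a constant $h$ for which $n_1:=r|V|h^L\ge4C_0|U|/\zeta$.

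\emph{The dataset and the model.} There are $n=|U|+n_1$ categories, so $n$, $n_1$ and $|U|$ have the same order. Let $M=M_0n^A$, where $M_0$ is a large integer constant. The categories have the following counts, and the following rates $\lambda(w)$:
\begin{itemize}
\item For each $u\in U$ there is an \emph{anchor} with count $M$ and rate $Mt_u$.
\item For each $(j,v,\omega)$ there is a \emph{probe} with count $m_j$ and rate $z^{\xi_j}_{v,\omega}$.
\end{itemize}
The counts sum to $p=M|U|+n_1\avg_jm_j\ge n^A$. The rates sum to $tT$, where $T=M|U|+n_1\avg_j\mu_j$. Both $p$ and $T$ equal $M|U|(1+O(1/M))$.

For each $(u,a)$, let $Q^{u,a}=\lambda(|U|e_{u,a})/T$, where $e_{u,a}$ is a unit vector. This is a rational distribution, and these are the components of $\mathcal{Q}$. By linearity, the vectors $NQ$ with $Q\in\mathcal{Q}$ are exactly the vectors $\lambda(w)$ with $t=N/T$.

\emph{YES case.} Take $w$ from Lemma \ref{lem:flat}, so that $\lambda(w)=TQ$ for some $Q\in\mathcal{Q}$. By (\ref{eq:gap}), the probes contribute at least $\zeta n_1$ to $G(\lambda(w))$. Each anchor contributes $g_M(M)\ge0$, since $M$ is a mode of $f_M$. The subsample $y$ of Lemma \ref{lem:round} keeps all anchor samples, so $|y|\ge M|U|$. For large $M_0$, it follows that $p-|y|\le\delta p$ and $S_Q(y)\ge\zeta n_1-O(n/M)\ge\zeta n_1/2$.

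\emph{NO case.} Let $y$ be any subsample of size $N\ge\beta T$, and let $Q\in\mathcal{Q}$. Write $NQ=\lambda(w)$. Then $t=N/T\in[\beta,2]$, because $p\le2T$ for large $M_0$. By (\ref{eq:gap}) and Lemma \ref{lem:flat} with $J=2$, the probes contribute at most
\[
n_1\big(-\zeta+\zeta/4+2RC_\zeta(2\sqrt s+E_2)\big)\le n_1\big(-\zeta/2+2RC_\zeta E_2\big)
\]
to $G(\lambda(w))$. Each anchor contributes at most $C_0$. If $t_u\ge2$, then (\ref{eq:point}) improves this to
\[
W(M,Mt_u)\le C_0-\tfrac M2(t_u-1-\log t_u)\le C_0-\tfrac M4(t_u-2).
\]
So the anchors contribute at most $\zeta n_1/4-M|U|E_2/4$ in total. For large $M_0$ we have $M|U|\ge8RC_\zeta n_1$, and (\ref{eq:SG}) gives $S_Q(y)\le-\zeta n_1/4$.

Now apply Lemma \ref{lem:test}(a). There is $\gamma>0$, independent of $A$, such that for large $n$ the YES case has $\rho_Q(y)\ge1-e^{-\gamma n}$. In the NO case, $\sup_Q\rho_Q(y)<e^{-\gamma n}$ whenever $|y|\ge\beta T$. Hence $c^*(e^{-\gamma n})\ge p-\beta T\ge(1-\beta^*-\delta)p$ for large $M_0$. \qed

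{\bf Step 4:} Proof of Theorem \ref{thm:sparse}. Here all samples are distinct, and categories that never appear take the place of the anchors. We may assume that $\delta=1/h$ for an integer $h\ge3$. Put $\theta=\delta/4$, $\eta=\delta^2/160$ and $s=\eta^2$. Let $\xi:[h]\to\{0,1\}$ vanish at exactly one point, so that $\mu=1-\delta$.

\emph{The dataset and the model.} Let $p=|V|h^L$, and choose a constant integer $M$ with $M|U|\ge p/\eta$. For $w\ge0$ with $t=1$, the categories have the following counts and weights $q_i$:
\begin{itemize}
\item For each $u\in U$ there are $M$ \emph{blanks}, each with count $0$ and weight $t_u$.
\item For each $(v,\omega)$ there is a \emph{probe} with count $1$ and weight $1+\theta(z^\xi_{v,\omega}-\mu-\delta/2)>0$.
\end{itemize}
Thus $p\le n=M|U|+p=O(p)$. The weights are affine in $w$, and their sum $T=n-p\theta\delta/2$ does not depend on $w$. The distributions $Q=q/T$ therefore form a mixture model, whose components correspond to $w=|U|e_{u,a}$.

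A subsample $y$ of size $N$ is a set of $N$ probes. Put $\sigma=N/T\le\eta$. By (\ref{eq:W}) and $\sum_i\sigma q_i=N$,
\begin{equation}\label{eq:sparse}
S_Q(y)=\sum_{i\in y}\log q_i+\sum_{i}\big(\ell(\sigma q_i)-\sigma q_i\log q_i\big).
\end{equation}

\emph{YES case.} Take $w$ from Lemma \ref{lem:flat}, and keep the $N=(1-\delta)p$ probes with $z^\xi_{v,\omega}=1$. They have weight $1+\theta\delta/2$, and every other weight is at most $1$. Since $\ell\ge0$,
\[
S_Q(y)\ge\sum_{i\in y}(1-\sigma q_i)\log q_i\ge\tfrac N2\log(1+\theta\delta/2)=\Omega(n).
\]

\emph{NO case.} Let $N\ge\delta p$, and let $w$ be arbitrary with $t=1$. Use $\log q\le q-1$, Lemma \ref{lem:flat} with $J=16$, and $2\theta p\le N/2$. The first sum in (\ref{eq:sparse}) is at most
\[
2\theta p\,(16\eta+E_{16})-\theta\delta N/2\le N\big(8\eta+E_{16}/2-\delta^2/8\big).
\]
By (\ref{eq:W}), the second sum is at most $-\sigma\sum_iq_i\log\frac{q_i}{1+\eta q_i}$. For every $q\ge0$,
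\[
q\log\frac q{1+\eta q}\ge q-1-\eta q+(q-16)_+ .
\]
For $q\le16$ this follows from $\log u\ge1-1/u$. For $q>16$ we have $q/(1+\eta q)\ge8>e^2$, so the left side is at least $2q$. Since $p\le\eta T$ and $M|U|\ge T/2$, the second sum is at most
\[
\sigma(n-T)+\eta N-\sigma M|U|E_{16}\le N\big(2\eta-E_{16}/2\big).
\]
Adding the two bounds gives $S_Q(y)\le-\delta^2N/16=-\Omega(n)$, uniformly in $y$ and $Q$. Lemma \ref{lem:test}(a) completes both cases. \qed

\section*{Appendix D}

Proof of Theorem \ref{thm:lp}. We choose $\eta\in(0,1)$ small in terms of $\gamma$, and then $K$ large in terms of $\epsilon$, $\delta$ and $\eta$.

{\bf Step 1:} The program is a relaxation. Let $y$ be typical at level $\epsilon$, with $|y|=N\ge1$. Some $Q\in\mathcal{Q}$ has $\rho_Q(y)\ge\epsilon/2$. Since $n\ge K$, Lemma \ref{lem:test}(a) and (\ref{eq:SG}) give $G(NQ)\ge S_Q(y)\ge-\eta n$.

Let $w$ be $N$ times the mixture weights of $Q$. Let $\nu_i$ have mean $NQ_i$ and be supported on the grid points next to $NQ_i$. By (\ref{eq:mod}), $\sum_z\nu_i(z)\tilde g_i(z)\ge g_{x_i}(NQ_i)-2\eta$. So this point is feasible for (\ref{eq:lp}), and $\hat T\ge N$.

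{\bf Step 2:} A solution yields a typical subsample. If $\hat T\le\delta p$, the second inequality of the theorem is trivial. Otherwise, take an optimal solution and write $\lambda=\sum_jw_jQ^j=\hat TQ$ with $Q\in\mathcal{Q}$. The constraints give $\sum_i\bar g_{x_i}(\lambda_i)\ge-3\eta n$.

Since $g_0(1)>0.3$, the pairs $(x_i,\lambda_i)$ together with $\lceil10\eta n\rceil$ copies of $(0,1)$ form a profile. By the definition of $\beta^*$, and because $g_0\le C_0$ and $\eta n\ge1$, some $t\ge\beta^*$ satisfies $G(t\lambda)\ge-C\eta n$.

Apply Lemma \ref{lem:round} with $T=t\hat T\ge\frac23\delta Kn$. It gives a subsample $y$ of size $N\ge T(1-C/\sqrt{\delta K})$. For large $K$, this implies
\[
N\ge(1-\delta)T\ge\beta^*\hat T-\delta p,\qquad S_Q(y)\ge-C\eta n,\qquad \sqrt n+\frac{n^2}{n+N}\le\eta n .
\]
Lemma \ref{lem:test}(b) now gives $\log(1/\rho_Q(y))\le C\sqrt\eta\,n$, which is at most $\gamma n$ for small $\eta$. So $y$ is typical at level $e^{-\gamma n}$, which proves the second inequality. Finally, $c^*(e^{-\gamma n})-\hat c\le(1-\beta^*)\hat T+\delta p\le(1-\beta^*+\delta)p$. \qed

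\medskip
Proof of Proposition \ref{prop:kl}. For $1\le N\le p$, let $V_N$ be the minimum of $ND(y/N\|Q)=\sum_id(y_i,NQ_i)$ over $Q\in\mathcal{Q}$ and real vectors $0\le y\le x$ with $|y|=N$. Put $V_0=0$. Up to the factor $N$, this is the convex program of \cite{MAB}.

Each $V_N$ can be found to within $2$, or recognized as infinite, in polynomial time. Set $y_i=0$ wherever all components vanish, and require each mixture weight to be at least $1/(2pk)$. The second restriction costs at most $-N\log(1-\frac1{2p})\le1$. The objective is then convex, continuous and polynomially bounded on a polytope, so the ellipsoid method applies.

Suppose that a subsample of size $N$ is typical at level $\epsilon$. By Lemma \ref{lem:test}(a) and (\ref{eq:point}), $V_N\le V^*:=C_2(n+\lceil\log_2(1/\epsilon)\rceil)$ for an absolute integer constant $C_2$. Let $\hat N$ be the largest $N$ whose computed value is at most $V^*+2$, and return $\hat c=p-\hat N$. Then $\hat c\le c^*(\epsilon)$.

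For the other inequality we may assume that $\hat N\ge1$. Let $(y,Q)$ attain $V_{\hat N}\le V^*+4$. Since $|y|$ is an integer, $y$ is the mean of a random integer vector $y'$ with $|y'|=\hat N$ and $y'_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$. Every such $y'$ is a subsample. If $y_i=0$ then $y'_i=0$, and otherwise
\[
\E\,d(y'_i,\hat NQ_i)-d(y_i,\hat NQ_i)=\E\,d(y'_i,y_i)\le\mathrm{Var}(y'_i)/y_i\le1 .
\]
So some $y'$ has $\sum_id(y'_i,\hat NQ_i)\le V^*+4+n$. By (\ref{eq:point}), $S_Q(y')\ge-CV^*$, and Lemma \ref{lem:test}(b) gives $\log(1/\rho_Q(y'))\le CV^*$. Hence $c^*(\epsilon^Ce^{-Cn})\le\hat c$. \qed

\end{document}
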